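# Inversion-Free Natural Gradient Descent with Non-Identifiable Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

The inversion-free natural gradient method preconditions stochastic gradients with a transported running average of score outer products. Its known rates require an invertible Fisher information matrix (FIM), and removing non-identifiable parameters is one reason for running it on a manifold. We ask what happens when these parameters are kept, for step sizes of order $s^{-\alpha}$ with $\alpha\in(\tfrac12,1)$. In a two-parameter Gaussian model, we prove that the objective is almost surely unbounded along the iterates, for all tuning constants and almost every starting point. When scale is the only redundancy, a cautiously initialised run escapes to infinity like $s^{1-\alpha}$ with high probability, and its preconditioner on the identifiable parameters converges to exactly $2\alpha-1$ times the inverse FIM. On a general Riemannian manifold, a condition on the kernel of the FIM rules out the usual convergence rate. This condition holds for subspace models on the Stiefel manifold and for factored low-rank models. Any isometric transport that preserves the kernel restores local convergence, with the usual exponent when $\alpha\ge\tfrac23$.

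## 1 Introduction

This paper concerns natural gradient optimisation over families $\{q_\theta:\theta\in\mathcal M\}$ in which different parameters describe the same distribution. Such families are common. A subspace is represented by a basis, a low-rank matrix by two factors, and a direction by an unnormalised vector. In each case the FIM is singular everywhere.

The natural gradient (Amari, 1998) can be approximated without matrix inversion by applying rank-one updates to an estimate of the inverse FIM (Amari et al., 2000; Godichon-Baggioni et al., 2024). Draca, Matsubara and Tran (2026) extended this method to Riemannian manifolds by transporting the estimate between tangent spaces. For $\alpha>\tfrac23$, they proved that the squared distance to the minimiser is $O(\log s/s^\alpha)$ and that the estimated FIM is consistent. One of their motivations is that a quotient, such as the Grassmann manifold, gives a smaller and better conditioned FIM.

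Is passing to the quotient only a matter of economy, or does the method need it? Redundancy looks harmless at first. Every score and every gradient is orthogonal to the redundant directions, and the initial matrix $\epsilon I$ keeps the estimate invertible. However, the redundant directions move with the iterate, so old scores are no longer orthogonal to them.

Existing guarantees do not answer the question. The rate theorems of Godichon-Baggioni et al. (2024) and Draca et al. (2026) assume a positive definite FIM. Their global theorems rely on an eigenvalue bound, which the former enforce with artificial noise and the latter assume. The transported covariance estimator of Guan et al. (2026) also requires a non-degenerate minimiser.

The closest earlier work is on the extended Kalman filter, which is an online natural gradient method with step size $1/s$ (Ollivier, 2018). In robot localisation this filter gains false information along unobservable directions (Julier and Uhlmann, 2001; Huang et al., 2010). Huang et al. (2010) and Barrau and Bonnabel (2015) repair it by preserving the unobservable subspace, and the remedy below is their idea expressed as a vector transport. Drift along redundant directions has also been studied for stochastic gradient descent (Arora et al., 2019; Li et al., 2022) and for Adam (Shirodkar, 2026). To our knowledge, none of these works determines the long-run effect of feeding the false information back into the iterates at step sizes $s^{-\alpha}$.

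We show that this feedback can defeat each of the guarantees above.

- **Convergence.** In the model $\mathcal N(u+y^2/2,1)$, the objective is almost surely unbounded along the iterates (Theorem 4.6).
- **Consistency.** In scale-invariant models, the preconditioner is wrong by the factor $2\alpha-1$, whatever the model and the noise level (Theorem 4.5).
- **Rate.** At what we call a twisted minimiser, the squared distance cannot be $O(s^{-\gamma})$ for any $\gamma>\tfrac12$. In Euclidean space this holds for every $\gamma>\alpha/2$ (Theorem 4.4).

We also show that the quotient can be avoided if the transport is chosen to preserve the kernel of the FIM (Theorem 4.3).

Section 2 describes the models and the algorithm, and Section 3 introduces the geometric conditions. Section 4 states the results. Sections 5 and 6 apply them to subspace and low-rank models, and Section 7 concludes. All proofs are in the Supplementary Material.

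## 2 Background

### 2.1 Non-identifiable models

Let $\mathcal M$ be a Riemannian manifold of dimension $d$. Let $\pi:\mathcal M\to\bar{\mathcal M}$ be a smooth submersion onto a manifold of dimension $m<d$. We suppose that the model and the objective depend on $\theta$ only through $\pi(\theta)$:
$$q_\theta=\bar q_{\pi(\theta)},\qquad \mathcal L=\bar{\mathcal L}\circ\pi .$$
Fix a chart of $\bar{\mathcal M}$ centred at a local minimiser of $\bar{\mathcal L}$. Then $\pi$ is $\mathbb R^m$-valued near the manifold of minimisers $\mathcal Z=\pi^{-1}(0)$.

If $\bar I(x)\succ0$ is the FIM of $\bar q_x$, the Fisher operator on $\mathcal M$ is
$$I_F(\theta)=D\pi(\theta)^*\,\bar I(\pi(\theta))\,D\pi(\theta).$$
Its kernel is $N_\theta=\ker D\pi(\theta)$.

### 2.2 Inversion-free natural gradient descent

Let $\mathcal R$ be a retraction, let $\tau_s$ be the step size, and put $a_s=s\tau_s$. At $\theta_{s-1}$, one draws a model score $\phi_s$ and a stochastic gradient $g_s$. Starting from $H_{1/2}=\epsilon I$, Algorithm 1 of Draca et al. (2026) is
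$$
\begin{aligned}
H_s&=H_{s-1/2}+\phi_s\phi_s^*, & v_s&=-a_sH_s^{-1}g_s,\\
\theta_s&=\mathcal R_{\theta_{s-1}}(v_s), & H_{s+1/2}^{-1}&=T_sH_s^{-1}T_s^* .
\end{aligned}\tag{2.1}
$$
The transport $T_s:T_{\theta_{s-1}}\mathcal M\to T_{\theta_s}\mathcal M$ is an invertible linear map determined by $(\theta_{s-1},v_s)$. The Fisher estimate is $\mathbf H_s=H_s/s$.

By the *Euclidean algorithm* we mean the case $\theta_s=\theta_{s-1}+v_s$ and $T_s=I$, where we also write $H_0=\epsilon I$. It is the method of Godichon-Baggioni et al. (2024) without the artificial noise.

Write $x_s=\pi(\theta_s)$ and $J_s=D\pi(\theta_{s-1})$. By the chain rule,
$$\phi_s=J_s^*\psi_s,\qquad g_s=J_s^*\xi_s,$$
where $\psi_s$ and $\xi_s$ are the score and the stochastic gradient of the identifiable model. To first order, $x_s$ is therefore updated with the preconditioner $J_s\mathbf H_s^{-1}J_s^*$. The exact natural gradient, defined with a pseudo-inverse, would use $\bar I(x_{s-1})^{-1}$.

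## 3 Transporting the Fisher Kernel

A rough calculation, not used in the proofs, shows where the difficulty arises. Suppose the iterates fluctuate at the usual scale $\sqrt{\tau_s}$ and the kernel turns by a comparable angle. Then $H_s$ collects false information of order $s\tau_s$ along the average kernel. The current gradient has a component of order $\sqrt{\tau_s}$ in that direction. The resulting step has size $a_s\sqrt{\tau_s}/(s\tau_s)=\sqrt{\tau_s}$, which is far larger than $\tau_s$.

The turning of the kernel is measured by the Riemannian Hessian of $\pi$. Indeed, if $V$ is a vector field with values in the kernel, differentiating $D\pi[V]=0$ gives
$$\nabla^2\pi[w,V]=-D\pi[\nabla_wV].\tag{3.1}$$

**Definition 3.1.** A point $\theta\in\mathcal Z$ is *twisted* if, for some $V\in N_\theta$,
$$\nabla^2\pi(\theta)[N_\theta,V]\ \subsetneq\ \nabla^2\pi(\theta)[T_\theta\mathcal M,V].$$

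At a twisted point, some motion of the identifiable parameter turns the kernel in a way that no redundant motion can undo.

We call a transport *kernel-preserving* if each $T_s$ is an isometry and $T_sN_{\theta_{s-1}}=N_{\theta_s}$. Any isometric transport can be given this property. Compose it with an orthogonal map that carries $T_sN_{\theta_{s-1}}$ to $N_{\theta_s}$ and fixes the orthogonal complement of their sum. This map differs from the identity by rank at most $2(d-m)$. Given a basis of the kernel, the correction costs $O((d-m)d^2)$ operations.

## 4 Convergence Analysis

We make the following assumptions throughout.

**Assumption 4.1.** The function $\bar{\mathcal L}$ is smooth near $0$, with $\nabla\bar{\mathcal L}(0)=0$ and $\nabla^2\bar{\mathcal L}(0)\succ0$. Whenever $x_{s-1}=x$ lies in a fixed small ball around $0$, the variables $\psi_s$ and $\xi_s$ are independent given the past, with laws depending only on $x$. Their moments of each order are bounded uniformly in $x$, and
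$$\mathbb E[\psi_s\psi_s^\top]=\bar I(x),\qquad \mathbb E[\xi_s]=\nabla\bar{\mathcal L}(x),\qquad \operatorname{Cov}(\xi_s)=\Sigma(x),$$
where $\bar I$ and $\Sigma$ are continuous and positive definite.

**Assumption 4.2.** We have $\tau_s=c_\alpha(c'_\alpha+s)^{-\alpha}$, with $c_\alpha,c'_\alpha>0$ and $\alpha\in(\tfrac12,1)$.

Thus the identifiable model is regular. Our first result is the benchmark against which the others should be read.

**Theorem 4.3.** *Suppose the transport is kernel-preserving.*

1. *The probability that $\theta_s$ converges to a point of $\mathcal Z$ tends to one as $\theta_0$ approaches a given point of $\mathcal Z$ and $c_\alpha\to0$.*
2. *Almost surely on the event $\theta_s\to\theta^*\in\mathcal Z$,*
$$d(\theta_s,\theta^*)^2=O(s^{-\gamma})\qquad\text{for every }\gamma<\min(\alpha,4\alpha-2).$$

This is the exponent obtained for identifiable models in Theorem 5.6 of Draca et al. (2026). The proof is in Appendix B.

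Their analysis uses a different transport, built from the differential of a second-order retraction, which they show agrees with parallel transport up to quadratic terms. The next theorem shows that every such transport loses the exponent $\alpha$ at a twisted minimiser.

**Theorem 4.4.** *Suppose $\mathcal R$ is a second-order retraction and $T_s$ equals geodesic parallel transport up to $O(\|v_s\|^2)$, locally uniformly. Let $\gamma>\tfrac12$. Then the following event has probability zero:*
$$v_s\to0\quad\text{and}\quad d(\theta_s,\theta^*)^2=O(s^{-\gamma})\ \text{ for some twisted }\theta^*\in\mathcal Z .$$
*For the Euclidean algorithm, the same holds for every $\gamma>\alpha/2$.*

The condition $v_s\to0$ only excludes long steps that the retraction wraps back to their starting point. The proof is in Appendix C.

Under scale invariance we can say more, and in the simplest case we obtain exact asymptotics.

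**Theorem 4.5.** *Consider the Euclidean algorithm on an open cone in $\mathbb R^d$, with $\pi(c\theta)=\pi(\theta)$ for all $c>0$.*

1. *If $\mathcal Z$ is an open subset of a linear subspace, then almost surely $\theta_s$ does not converge to a point of $\mathcal Z$.*
2. *Suppose $m=d-1$, and let $e\in\mathcal Z$ be a unit vector. With probability tending to one as $\theta_0/\|\theta_0\|\to e$ and $\epsilon\|\theta_0\|^2\to\infty$, we have $\theta_s/\|\theta_s\|\to e$, $\langle e,H_se\rangle\to E_\infty\in[\epsilon,2\epsilon]$, and*
$$
\frac{\|\theta_s\|^2}{a_s^2}\to\frac{2\alpha-1}{2-2\alpha}\cdot\frac{\operatorname{tr}\big(\bar I(0)^{-1}\Sigma(0)\big)}{E_\infty},
\qquad
J_s\mathbf H_s^{-1}J_s^*\to(2\alpha-1)\,\bar I(0)^{-1}.
$$

The factor has a simple source. Scores scale like $1/\|\theta\|$, so at time $s$ the score from time $k$ is overweighted by $(s/k)^{2-2\alpha}$. These weights average to $1/(2\alpha-1)$. The proof is in Appendix D.

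In the second part of Theorem 4.5, the fitted distribution still converges. Our last theorem shows that even this can fail. The model is a standard example of non-identifiability (Bornn and Cornebise, 2011).

**Theorem 4.6.** *Let $q_\theta=\mathcal N(u+y^2/2,1)$ with $\theta=(u,y)\in\mathbb R^2$. Let $\mathcal L$ be the expected negative log-likelihood under $\mathcal N(0,1)$, and compute $g_s$ from $B$ fresh observations. For all $\alpha\in(\tfrac12,1)$, all $c_\alpha,c_\alpha',\epsilon>0$, all $B\ge1$ and every $\theta_0$ with $y_0\neq0$, the Euclidean algorithm satisfies*
$$\limsup_{s\to\infty}\mathcal L(\theta_s)=\infty\qquad\text{almost surely.}$$

The proof is in Appendix E. Neither a small step constant nor a start at a global minimiser prevents the failure. By Theorem 4.3, those same choices succeed with probability close to one once $T_s=I$ is replaced by a rotation that follows the kernel.

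**Remark 4.7.** If $y_0=0$, then $y_s=0$ for all $s$, and $u_s$ is an ordinary linear stochastic approximation with the usual rate. The kernel is not parallel at its limit. Hence "twisted" in Theorem 4.4 cannot be weakened to $\nabla^2\pi[\,\cdot\,,V]\ne0$.

## 5 Example: Subspace Models

In sufficient dimension reduction, the likelihood depends on a matrix $X\in\mathbb R^{n\times p}$ only through its span. Let $\pi$ be the corresponding map to the Grassmann manifold, with $2\le p<n$.

**Unconstrained basis.** The minimisers $\{X^*A:A\text{ invertible}\}$ form an open subset of a linear space. By Theorem 4.5, the Euclidean algorithm almost surely converges to none of them.

**Stiefel manifold.** Now impose $X^\top X=I$ and use the embedded metric. The kernel consists of the matrices $X\Omega$ with $\Omega$ skew-symmetric. Take $V(X)=X\Omega$ with $\Omega\ne0$, so that $\nabla_wV$ is the tangential part of $w\Omega$.

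For $w=X\Omega'$ this is $X\operatorname{skew}(\Omega'\Omega)$, which lies in the kernel. For $X^\top w=0$ it is $w\Omega$, which is orthogonal to the kernel and non-zero for a suitable $w$. By (3.1), every minimiser is twisted. Theorem 4.4 therefore applies to the transport analysed by Draca et al. (2026).

**Cayley transport.** Their Stiefel experiment instead uses the Cayley maps of Zhu (2017). These multiply both $X$ and its tangent vectors on the left by one orthogonal matrix $C$. Since $C(X\Omega)=(CX)\Omega$, this transport is kernel-preserving, and Theorem 4.3 applies. For a subspace model with $\alpha>\tfrac23$, the two transports thus give different convergence exponents.

## 6 Example: Factored Low-Rank Models

In reduced-rank regression, write the coefficient matrix as $\pi(U,W)=UW^\top$, where both factors have full column rank and $U$ is not square. The kernel consists of the pairs $(UA,-WA^\top)$. For the field $V=(U,-W)$,
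$$D\pi[\nabla_{(\dot U,\dot W)}V]=\dot UW^\top-U\dot W^\top .$$
On the kernel this equals $2UAW^\top$, whose columns lie in the span of $U$. For a general $\dot U$ they do not. Every minimiser is therefore twisted, and the Euclidean algorithm attains at most half of the exponent $\alpha$ for the factors.

## 7 Conclusion

Non-identifiable parameters can slow the inversion-free natural gradient method, bias its Fisher estimate by a fixed factor, and make it diverge. Passing to the quotient avoids the cause of these effects. So does a transport that preserves the kernel of the FIM.

Our results concern recursion (2.1) without added regularisation. We do not know whether the exponents in Theorem 4.4 are attained. The second part of Theorem 4.5 is local, and Theorem 4.6 treats one model. It would be interesting to characterise all models in which the objective diverges.

# Supplementary Material

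Appendix A collects common tools, and Appendices B to E prove the four theorems. Notation introduced in one of Appendices B to E is local to it.

## A Helpful Results

Let $\mathcal F_s$ be the history up to $\theta_s$, and let $\mathcal G_s=\sigma(\mathcal F_{s-1},\psi_s)$. Then $H_s$ is $\mathcal G_s$-measurable. A coefficient of $\psi_s$ is called predictable if it is $\mathcal F_{s-1}$-measurable, and a coefficient of $\xi_s$ if it is $\mathcal G_s$-measurable. Put $\varepsilon_s=\xi_s-\nabla\bar{\mathcal L}(x_{s-1})$, and normalise $\bar{\mathcal L}(0)=0$.

Martingale increments are set to zero when the current iterate is outside the neighbourhood in use. On a convergence event this affects finitely many steps, which we omit from sums.

We use three standard results (Hall and Heyde, 1980; Duflo, 1997).

- *Strong law.* A locally square-integrable martingale satisfies $M_s=o(\langle M\rangle_s)+O(1)$ almost surely.
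- *Conditional Borel–Cantelli lemma.* Adapted events occur infinitely often almost surely on the set where their conditional probabilities have infinite sum.
- *Robbins–Siegmund theorem.* If non-negative adapted sequences satisfy $\mathbb E[V_{s+1}\mid\mathcal F_s]\le V_s+\chi_s-\eta_s$, then on $\{\sum\chi_s<\infty\}$ the sequence $V_s$ converges and $\sum\eta_s<\infty$ almost surely.

Write $\|w\|_H^2=\langle w,Hw\rangle$. For every $w\in T_{\theta_{s-1}}\mathcal M$, recursion (2.1) gives
$$\|w+v_s\|_{H_s}^2=\|w\|^2_{H_{s-1/2}}+\langle\psi_s,J_sw\rangle^2-2a_s\langle\xi_s,J_sw\rangle+\|v_s\|^2_{H_s}.\tag{A.1}$$
This is the identity behind the online Newton step of Hazan et al. (2007).

Several arguments take place at a time scale $n$. There we write $\tau=n^{-\alpha}$ and $a=n\tau$. The notation $A\lesssim B$ means that almost surely, for every $\delta>0$, we have $A\le n^\delta B$ for all large $n$. We write $O^*(B)$ for a quantity whose norm is $\lesssim B$. These bounds are uniform over the time indices in use.

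**Lemma A.1.** *Fix $K$. For each $n$, take at most $n^K$ martingale difference sequences $(\Delta_k)_{k\le2n}$. Suppose each has predictable scales $b_k$ such that the conditional $p$-th absolute moment of $\Delta_k$ is at most $C_pb_k^p$ for every $p\ge2$. Then*
$$\Big|\sum_{k\in I}\Delta_k\Big|\lesssim\Big(\sum_{k\in I}b_k^2\Big)^{1/2}+n^{-K},$$
*uniformly over the sequences and over intervals $I$ with $\sum_Ib_k^2\le n^K$.*

*Proof.* Fix a sequence, a starting time and a dyadic level $L\in[n^{-2K},2n^K]$. Stop the sum just before $\sum b_k^2$ exceeds $L$. The Rosenthal and Doob inequalities bound the $p$-th moment of its maximum by $C'_pL^{p/2}$. The maximum therefore exceeds $n^\delta\sqrt L$ with probability $O(n^{-p\delta})$. There are $O(n^{K+1}\log n)$ choices. Take $p$ large and apply the Borel–Cantelli lemma. ∎

In our applications the scales are polynomially bounded, and we take $K$ so large that $n^{-K}$ is negligible. The lemma gives $|\psi_k|+|\xi_k|\lesssim1$ and, for large $n$,
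$$\sum_{n/2<k\le n}\psi_k\psi_k^\top\succeq cnI,\qquad\sum_{n/2<k\le n}|\xi_k|^2\ge cn.\tag{A.2}$$

We need one further consequence. Suppose $\chi_k\ge0$ has conditional mean at least $cb_k$ and conditional $p$-th moments at most $C_pb_k^p$. Suppose also that $b_k\lesssim\beta$, where $\beta$ is a power of $n$. Then $\sum\chi_k\ge c\sum b_k-O^*\big((\beta\sum b_k)^{1/2}+\beta\big)$, and hence
$$\sum b_k\lesssim\beta+\sum\chi_k.\tag{A.3}$$

The next lemma is the determinant argument of Lai and Wei (1982).

**Lemma A.2.** *Consider the event that $\theta_s$ converges to a point of $\mathcal Z$, and that the products $T_s\cdots T_1$ and their inverses are bounded. On this event $H_k^{-1}$ is bounded, and*
$$\max_{k\le2n}\|H_k\|\lesssim n,\qquad\sum_{k\le2n}\operatorname{tr}(J_kH_k^{-1}J_k^*)\lesssim1,\qquad\sum_{k\le2n}\|v_k\|_{H_k}^2\lesssim a^2.$$

*Proof.* Pull the quadratic forms $H_k$ back to $T_{\theta_0}\mathcal M$ by the products. The resulting sequence increases by rank-one terms of size $O^*(1)$, which gives the bounds on $H_k^{-1}$ and $H_k$.

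At step $k$ its determinant is multiplied by $1+\chi_k$, where $\chi_k=\langle\phi_k,H_{k-1/2}^{-1}\phi_k\rangle\lesssim1$. Thus $\sum\chi_k\lesssim\sum\log(1+\chi_k)\lesssim1$. Apply (A.3) with $b_k=\operatorname{tr}(J_kH_{k-1/2}^{-1}J_k^*)$, and use $H_k\succeq H_{k-1/2}$. The last bound follows from $\|v_k\|^2_{H_k}=a_k^2\langle\xi_k,J_kH_k^{-1}J_k^*\xi_k\rangle$. ∎

## B Proof of Theorem 4.3

Call $N_\theta^\perp$ the horizontal space. Scores and gradients are horizontal, and $T_s$ preserves both the kernel and the horizontal space. By induction, $H_s$ is block diagonal and $v_s$ is horizontal.

Carry an orthonormal horizontal frame along with the $T_s$. In this frame the horizontal block is $\epsilon I+\sum_{k\le s}\phi_k\phi_k^\top$. In a small compact neighbourhood $\mathcal U$ of a point of $\mathcal Z$, the summands have conditional means between $cI$ and $CI$.

Let $y$ be the nearest-point projection onto $\mathcal Z$, read in a chart centred at that point. Then $(\pi,y)$ are coordinates on $\mathcal U$. At points of $\mathcal Z$ the differential $Dy$ annihilates horizontal vectors, so its restriction to horizontal vectors is $O(|\pi(\theta)|)$ on $\mathcal U$.

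Modify $\mathcal L$ and $y$ outside $\mathcal U$ so that they are smooth and bounded, with $\mathcal L\ge0$ and $\mathcal L+|y|$ bounded away from zero there. Second-order Taylor bounds then hold for steps of any size. Suppose $\theta_{s-1}\in\mathcal U$ and the horizontal block lies between two positive multiples of $sI$. Then
$$
\begin{aligned}
\mathcal L(\theta_s)&\le\mathcal L(\theta_{s-1})-c\tau_s|x_{s-1}|^2+\langle\beta_s,\varepsilon_s\rangle+C\tau_s^2|\xi_s|^2,\\
y(\theta_s)&=y(\theta_{s-1})+B_s\xi_s+O(\tau_s^2|\xi_s|^2),
\end{aligned}\tag{B.1}
$$
with predictable coefficients satisfying $|\beta_s|+\|B_s\|\le C\tau_s|x_{s-1}|$.

### B.1 Local convergence

Let $M_s$ be the martingale part of the horizontal block. Stop when the iterate leaves $\mathcal U$ or when $\|M_s\|>cs/2+K$. By Kolmogorov's inequality on dyadic intervals, the second alternative has probability $O(1/K)$. Before stopping, (B.1) holds with constants that depend on $K$ and $\epsilon$ but not on $c_\alpha$.

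The first line of (B.1) bounds both the expected stopped objective and $\mathbb E\sum\tau_s|x_{s-1}|^2$ by $C(\mathcal L(\theta_0)+\sum\tau_s^2)$. The second line and Doob's inequality then give, for the stopped process,
$$\mathbb E\sup_s|y(\theta_s)-y(\theta_0)|\le C\Big(\mathcal L(\theta_0)+\sum\tau_s^2+\big(\textstyle\sum\tau_s^2\big)^{1/2}\Big).$$
These bounds vanish in the stated limit. Letting $K\to\infty$ afterwards, the probability of ever stopping tends to zero.

If we never stop, the Robbins–Siegmund theorem gives $x_s\to0$ and $\sum\tau_s|x_{s-1}|^2<\infty$. The second line of (B.1) then shows that $y(\theta_s)$ converges.

### B.2 Convergence rate

Countably many neighbourhoods $\mathcal U$ cover $\mathcal Z$ with their interiors. On the convergence event, the strong law therefore shows that (B.1) eventually holds for one of them.

Fix $k\in[n,2n]$. Use half of the negative drift to contract $\mathcal L$, and unroll the recursion from time $n/2$ with weights $w_i=(1-c'\tau)^{k-i}\le1$, where $c'>0$ is a small rational number. This gives
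$$\mathcal L(\theta_k)\le\sum_{n/2<i\le k}w_i\big(\langle\beta_i,\varepsilon_i\rangle-c'\tau|x_{i-1}|^2\big)+O^*(\tau).$$
By Lemma A.1, the martingale term is $O^*\big(\tau(\sum w_i|x_{i-1}|^2)^{1/2}\big)$. Completing the square yields $|x_k|^2\lesssim\tau$.

The second line of (B.1) and Lemma A.1 now give
$$|y(\theta_k)-y(\theta_n)|\lesssim n\tau^2+\sqrt n\,\tau^{3/2}\lesssim n^{1-2\alpha}.$$
Summing over dyadic scales gives $d(\theta_n,\theta^*)^2\lesssim n^{-\alpha}+n^{2-4\alpha}$. ∎

## C Proof of Theorem 4.4

We work on the event in the theorem and derive a contradiction. The first three claims show that fast convergence leaves little quadratic variation. The fourth shows that the false information is then bounded, and the last shows that this is impossible at a twisted point.

Decreasing $\gamma$ if necessary, assume $\gamma<\alpha$. In both cases of the theorem, $2\gamma>\alpha$. Put $r=n^{-\gamma/2}$ and $A_k=a_kH_k^{-1}J_k^*$, so that $v_k=-A_k\xi_k$. Let $\sigma_k$ be the Hilbert–Schmidt norm of $A_k$, and set
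$$X=1+\sum_{k\le2n}|x_k|^2,\qquad Y=r^2+\sum_{n/2<k\le2n}\sigma_k^2 .$$
The assumed rate gives $X\lesssim nr^2$ and $\|v_k\|=O(k^{-\gamma/2})$.

By the Paley–Zygmund inequality, $\mathbb P(\|v_k\|\ge c\sigma_k\mid\mathcal G_k)\ge c$. The conditional Borel–Cantelli lemma therefore gives $\sigma_k\lesssim r$ for $k\in(n/2,2n]$.

For $\lfloor n/2\rfloor\le j\le n$, let $o$ be the point of $\mathcal Z$ nearest to $\theta_j$. For $j\le k\le2n$, put $u_k=\exp_o^{-1}\theta_k=O(r)$. Identify tangent spaces with $T_o\mathcal M$ by radial parallel transport. Then
$$
\begin{aligned}
T_k&=I+\Lambda_k[v_k]+O(\|v_k\|^2),\\
u_k&=u_{k-1}+v_k+\Lambda'_kv_k+O(r\|v_k\|^2),\\
T_k^{-1}u_k&=u_{k-1}+v_k+e_k,\qquad e_k=\Lambda''_kv_k+O(r\|v_k\|^2),
\end{aligned}\tag{C.1}
$$
with predictable linear maps $\Lambda_k=O(r)$ and $\Lambda'_k,\Lambda''_k=O(r^2)$.

The first line holds because the connection form of the radial frame vanishes at $o$. The second holds because $D\exp_o(u)=I+O(\|u\|^2)$ in this frame and $\mathcal R$ is second order. The third follows from the first two.

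Finally, let $L_k$ be predictable linear maps with $\|L_k\|\lesssim\ell$. Splitting $\xi_k$ into its mean and $\varepsilon_k$, the Cauchy–Schwarz inequality and Lemma A.1 give
$$\Big\|\sum L_kv_k\Big\|\lesssim\ell\sqrt{XY}\tag{C.2}$$
on subintervals of $(j,2n]$, uniformly in $j$.

### C.1 Claim: $Y\lesssim r^2X$

By (C.1),
$$\|u_k\|^2-\|u_{k-1}\|^2=2\langle u_{k-1},(I+\Lambda_k')v_k\rangle+(1+O(r^2))\|v_k\|^2.$$
Summing from $j=\lfloor n/2\rfloor$ and using (C.2) gives $\sum\|v_k\|^2\lesssim r^2+r\sqrt{XY}$. Apply (A.3) with $\chi_k=\|v_k\|^2$ and $b_k=\sigma_k^2$. We obtain $Y\lesssim r^2+r\sqrt{XY}$, which proves the claim.

### C.2 Claim: the composite transports converge

Consider first the general case, where $\gamma>\tfrac12$. Let $h$ be a negative power of $n$ with $r^2X\lesssim h$. For now we may take $h=n^{1-2\gamma}$.

The products $\Pi_k=T_k\cdots T_{j+1}$ satisfy
$$\Pi_k-I=\sum_{j<i\le k}\big(\Lambda_i[v_i]+O(\|v_i\|^2)\big)\Pi_{i-1}.$$
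Up to the first time $\|\Pi_k\|$ exceeds $2$, the right side is $O^*(r\sqrt{XY}+Y)=O^*(h)$. For large $n$ that time is therefore not reached.

Changing the centre of the radial frame from $o$ to $\theta^*$ introduces factors $I+O(r^2)$. Multiplying over dyadic scales, and writing $\Gamma$ for geodesic parallel transport, we obtain invertible limits
$$F_k=\lim_{l\to\infty}\Gamma_{\theta_l,\theta^*}T_l\cdots T_{k+1}.$$
They satisfy $F_{k-1}=F_kT_k$, and $F_k=\Gamma_{\theta_k,\theta^*}+O^*(h)$ for $k\asymp n$.

For the Euclidean algorithm these statements hold with $F_k=I$ and $h=0$. In both cases, Lemma A.2 applies.

### C.3 Claim: $X\lesssim a$

Choose $j$ to minimise $|x_j|$ over its range. Since $\|u_j\|=O(|x_j|)$, the potential $\Phi_k=\|u_k\|^2_{H_{k+1/2}}$ satisfies $\Phi_j\lesssim X$.

By (C.1), $\Phi_k=\|u_{k-1}+v_k+e_k\|_{H_k}^2$. Summed over $(j,2n]$, the terms involving $e_k$ contribute
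$$O^*\big(nr^3\sqrt{XY}+nr^2Y\big)=O^*(nr^4X).$$

For the other terms, apply (A.1) with $w=u_{k-1}$. Taylor expansion along the geodesic from $o$ gives $J_ku_{k-1}=x_{k-1}+O(r^2)$. Hence $\sum\langle\psi_k,J_ku_{k-1}\rangle^2\lesssim X+nr^4$. Using $\langle\nabla\bar{\mathcal L}(x),x\rangle\ge c|x|^2$ and Lemma A.1, we also get
$$\sum a_k\langle\xi_k,J_ku_{k-1}\rangle\ge c'a\sum|x_{k-1}|^2-O^*\big(a(1+nr^4)\big).$$

Now $\Phi_{2n}\ge0$, $\sum\|v_k\|_{H_k}^2\lesssim a^2$, and $nr^4=an^{\alpha-2\gamma}\le a$. Therefore
$$\sum_{n\le k<2n}|x_k|^2\lesssim a+n^{-\delta_0}X,\qquad\delta_0=\min(1-\alpha,\,2\gamma-\alpha)>0 .$$
Summing over dyadic scales, a bound $X\lesssim n^\chi$ improves to $X\lesssim a+n^{\chi-\delta_0}$. Finitely many iterations prove the claim.

Consequently $Y\lesssim r^2a$, and in the general case we may now take $h=r^2a$. Put $\varkappa=r+h$. Then
$$\varkappa^2r^2a\lesssim n^{-\delta_1}\,n\tau^2\qquad\text{for some }\delta_1>0.\tag{C.3}$$
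Indeed, $r^4a/(n\tau^2)=n^{\alpha-2\gamma}$. In the general case we also have $r^6a^3/(n\tau^2)=n^{2-\alpha-3\gamma}$, whose exponent is negative because $\alpha,\gamma>\tfrac12$.

### C.4 Claim: the false information is bounded

Put $Z_k=J_kF_{k-1}^{-1}$ and $P_k=F_{k-1}H_k^{-1}F_{k-1}^*$. With $\tilde\phi_k=Z_k^*\psi_k$, we have
$$Z_k=D\pi(\theta^*)+O^*(\varkappa)\quad(k\asymp n),\qquad P_k^{-1}=P_{k-1}^{-1}+\tilde\phi_k\tilde\phi_k^* .$$
Thus $P_k$ decreases to a limit $P_\infty$. The Sherman–Morrison formula gives
$$\operatorname{tr}(P_{k-1}-P_k)=\big(1+\langle\tilde\phi_k,P_{k-1}\tilde\phi_k\rangle\big)\|P_k\tilde\phi_k\|^2\lesssim\sigma_k^2/a^2 .$$
Summing over dyadic scales, $\|P_n-P_\infty\|\lesssim r^2/a$.

Let $V\in N_{\theta^*}$. Then $\langle V,P_n^{-1}V\rangle\lesssim1+n\varkappa^2$. Suppose $V$ is not in the range of $P_\infty$, and choose $w\in\ker P_\infty$ with $\langle w,V\rangle=1$. By the Cauchy–Schwarz inequality and (C.3),
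$$1\le\langle V,P_n^{-1}V\rangle\langle w,P_nw\rangle\lesssim\frac{(1+n\varkappa^2)r^2}{a}\lesssim\frac{r^2}a+n^{-\delta_1},$$
which is impossible.

So $V$ is in the range of $P_\infty$. Then $VV^*\preceq CP_\infty\preceq CP_n$, and $\langle V,P_n^{-1}V\rangle$ is bounded. That is,
$$\sum_k\langle\psi_k,Z_kV\rangle^2<\infty\qquad\text{for every }V\in N_{\theta^*}.\tag{C.4}$$

### C.5 Claim: (C.4) is impossible at a twisted point

By Definition 3.1, there are $V\in N_{\theta^*}$ and $\eta,\lambda\in\mathbb R^m$, with $\lambda\ne0$, such that
$$\langle\eta,\nabla^2\pi(\theta^*)[w,V]\rangle=\langle\lambda,D\pi(\theta^*)w\rangle\qquad\text{for all }w.$$

The pair $(F_n^{-1}V,\eta)$ depends on the future. Approximate it by a point $(V_n,\eta')$ of an $\mathcal F_n$-measurable $n^{-1}$-net of the ball of radius $n$ in $T_{\theta_n}\mathcal M\times\mathbb R^m$. The net has polynomial size, so Lemma A.1 applies to all its points simultaneously. Define
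$$V_k=T_kV_{k-1}\quad(n<k\le2n),\qquad\zeta_k=\langle\eta',D\pi(\theta_k)V_k\rangle\quad(n\le k\le 2n).$$
Then $V_k=F_k^{-1}V+O(1/n)$. Below, sums run over $n<k\le2n$. By (C.4) and (A.3),
$$\sum\zeta_{k-1}^2\lesssim1.\tag{C.5}$$

Taylor expansion gives
$$\zeta_k-\zeta_{k-1}=\langle\eta',\nabla^2\pi(\theta_{k-1})[v_k,V_{k-1}]\rangle+O(\|v_k\|^2)=-\langle b_k,\xi_k\rangle+O(\|v_k\|^2),$$
where $b_k$ is predictable and $b_k=J_kA_k\lambda+O^*(\varkappa\sigma_k)$. Since $\|H_k\|\lesssim n$, we have $\tau\lesssim|J_kA_k\lambda|$.

For an upper bound, retain in $H_k$ only the scores from $(n/2,n]$. By (A.2) and the estimate on $Z_k$,
$$n|J_kw|^2\lesssim\|w\|_{H_k}^2+n\varkappa^2\|w\|^2\qquad\text{for all }w.$$
Apply this to the columns of $A_k$, and use Lemma A.2 and (C.3). We get $\sum\|J_kA_k\|^2\lesssim n\tau^2$, and hence $\sum|b_k|^2\lesssim n\tau^2$.

Fix $0<\delta<(1-\alpha)/12$. Call $k$ *good* if
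$$|\zeta_{k-1}|\le n^{\delta-1/2}\qquad\text{and}\qquad n^{-\delta}\tau\le|b_k|\le n^\delta\tau .$$
By (C.3), (C.5), the bounds just obtained and Markov's inequality, all but $o(n)$ indices are good.

Let $f(\zeta)=(\zeta^2+1/n)^{1/2}$. This function is convex and $1$-Lipschitz, and $f''\ge cn^{1/2-3\delta}$ on $|\zeta|\le2n^{\delta-1/2}$. We have
$$f(\zeta_k)\ge f(\zeta_{k-1}-\langle b_k,\varepsilon_k\rangle)-C|b_k||x_{k-1}|-C\|v_k\|^2 .$$
The conditional mean of the first term on the right is always at least $f(\zeta_{k-1})$. At a good index it is larger by at least $cn^{1/2-5\delta}\tau^2$. Here we use $\tau=o(n^{-1/2})$, the lower bound on $\Sigma$, and the fourth moment of $\varepsilon_k$.

Sum over the indices before the last good one. Bounding the martingale part by Lemma A.1 gives
$$n^{3/2-5\delta}\tau^2\lesssim n^{\delta-1/2}+\sqrt{n\tau^2X}+Y\lesssim n^{1+\delta}\tau^{3/2}.$$
This says $n^{(1-\alpha)/2-6\delta}\lesssim1$, which contradicts the choice of $\delta$. ∎

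## D Proof of Theorem 4.5

Scale invariance gives $J_s\theta_{s-1}=0$. By (A.1), the quantity $Q_s=\|\theta_s\|_{H_s}^2$ therefore satisfies
$$Q_s-Q_{s-1}=a_s^2\langle g_s,H_s^{-1}g_s\rangle\ge a_s^2\|g_s\|^2/\|H_s\| .\tag{D.1}$$
This is a preconditioned form of the norm-growth identity used by Arora et al. (2019).

### D.1 Proof of the first part

Let $\mathcal E$ be the subspace, and suppose $\theta_s\to\theta^*\in\mathcal Z$. Near $\theta^*$, the distance from $\theta$ to $\mathcal E$ is comparable to $|\pi(\theta)|$. Moreover $D\pi(\theta)w=O(|\pi(\theta)|\,\|w\|)$ for $w\in\mathcal E$. Hence, for $o\in\mathcal E$,
$$J_k(\theta_{k-1}-o)=x_{k-1}+O\big(|x_{k-1}|\,\|\theta_{k-1}-o\|\big).$$

Choose $o$ close to $\theta^*$ from a countable dense subset of $\mathcal E$, and sum (A.1) with $w=\theta_{k-1}-o$. The drift term is eventually at most $-ca_k|x_{k-1}|^2$, and it absorbs the score term. Lemmas A.1 and A.2 give $\sum_{k\le2n}a_k|x_{k-1}|^2\lesssim a^2$. Summing over dyadic scales, $\sum_{k\le2n}|x_k|^2\lesssim a$.

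Pick $s\in(n,2n]$ with $|x_s|^2\lesssim a/n$. Splitting $\theta_s$ along $\mathcal E^\perp$ and $\mathcal E$ gives
$$Q_s\lesssim n|x_s|^2+1+\sum_{k<s}|x_k|^2\lesssim a .$$
On the other hand, (D.1), (A.2) and Lemma A.2 give $a^2\lesssim Q_n\le Q_s$. This is a contradiction.

### D.2 Localisation for the second part

Take $e$ to be the last basis vector, write $\theta=\rho(x,1)$, and use $x$ as the chart. Then
$$D\pi(\theta)^*\psi=\rho^{-1}(\psi,-\langle x,\psi\rangle).$$
The recursion is invariant under $(\theta,H)\mapsto(c\theta,c^{-2}H)$. We may therefore take $\rho_0=1$ and consider the limit $x_0\to0$, $\epsilon\to\infty$.

Let $W_s$ be the upper $m\times m$ block of $H_s$. Define
$$E_s=\langle e,H_se\rangle,\qquad D_s=\min_{r\ge0}\|\theta_s-re\|_{H_s}^2,\qquad Z_s=\frac{D_s}{Q_s},\qquad U_s=1+\sum_{k<s}\frac1{Q_k}.$$
If $r_s$ attains the minimum, then $Q_s=D_s+r_s^2E_s$. Since $Q_s$ is non-decreasing and $Q_0\ge\epsilon\ge1$, we have $Q_{s-1}U_{s-1}\ge s$.

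Let $M_s$ and $M_s'$ be the martingale parts of $\sum\psi_k\psi_k^\top$ and $\sum|\xi_k|^2$. Fix a small $\delta>0$ and put $\beta=\frac74(1-\alpha)<1$. Let $\nu$ be the first time at which one of the following fails:
$$\text{(i) } Z_s\le\delta^2,\qquad\text{(ii) } E_s\le2\epsilon,\qquad\text{(iii) }\|M_s\|+|M'_s|\le\delta s+\sqrt\epsilon,\qquad\text{(iv) } Q_s\ge s^\beta .$$
In this subsection and the next, constants are deterministic and independent of $\epsilon$.

For $s<\nu$, the bound $H_s\succeq\epsilon I$ gives $\|\theta_s-r_se\|\le2\delta r_s$. Hence $|x_s|\le4\delta$ and $\rho_s^2\asymp r_s^2\asymp Q_s/\epsilon$. Summation by parts with the non-increasing weights $\epsilon/Q_{k-1}\le1$, together with (iii), gives $W_s\asymp\epsilon U_sI$.

For $w=(w',w_d)$, we have $\sqrt\epsilon\,|w_d|\le\|w\|_{H_s}$ and $\|w'\|_{W_s}\le\|w\|_{H_s}+\sqrt{2\epsilon}\,|w_d|$. Thus $H_s\succeq c\operatorname{diag}(W_s,\epsilon)$. It follows that, for $s<\nu$,
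$$Z_s\asymp U_s|x_s|^2,\qquad Q_{s+1}-Q_s\le\frac{Ca_{s+1}^2|\xi_{s+1}|^2}{Q_sU_s}.\tag{D.2}$$

### D.3 Claim: $\mathbb P(\nu=\infty)\to1$

*Condition (iii).* By Kolmogorov's inequality on dyadic intervals, it fails at time $\nu$ with probability $O(\epsilon^{-1/2})$.

*Condition (iv).* Suppose (iii) holds at $s=\nu$. For $k\le s$ we have $\|H_k\|\le C\epsilon U_k$, so (D.1) gives
$$Q_k^2-Q_{k-1}^2\ge c\,a_k^2|\xi_k|^2/U_k.\tag{D.3}$$
Also $U_k\le Ck^{1-\beta}$. Failure of (iv) requires $s>\epsilon$, and then (iii) and (D.3) yield $Q_s^2\ge cs^{2-2\alpha+\beta}$. For large $\epsilon$ this exceeds $s^{2\beta}$. Hence (iv) holds.

*Condition (i).* Let $s\le\nu$, omit the index $s-1$, and put $b=a_s/Q$. For large $\epsilon$, condition (iv) and $Q\ge\epsilon$ ensure $b\le1$. Apply (A.1) with $w=\theta-re$, for which $J_sw=(r/\rho)x$. This gives
$$D_s\le D+(r/\rho)^2\langle\psi_s,x\rangle^2-2a_s(r/\rho)\langle\xi_s,x\rangle+Q_s-Q .$$
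Divide by $Q$, square, and use (D.2). For a fixed $s_0$, beyond which $a_s$ is large enough to absorb the score term,
$$
\begin{aligned}
\mathbb E[Z_s^2\mid\mathcal F_{s-1}]-Z^2&\le U^{-1}\big(-cbZ^2+Cb^2Z+Cb^4\big)+C\epsilon^{-1}\mathbf 1_{s\le s_0}\\
&\le-c'\,\frac{bZ^2}U+\frac{Ca_s^3}{s\max(\epsilon,s^\beta)^2}+C\epsilon^{-1}\mathbf 1_{s\le s_0}.
\end{aligned}\tag{D.4}
$$
Since $2\beta>3(1-\alpha)$, the positive terms have a finite sum, which tends to zero as $\epsilon\to\infty$. Also $Z_0\le|x_0|^2$. Therefore the probability that (i) fails at time $\nu$ tends to zero, and so does $\mathbb E\sum_{s\le\nu}bZ^2/U$.

*Condition (ii).* By (D.2),
$$\frac{\mathbb E[E_s-E\mid\mathcal F_{s-1}]}{\epsilon}\le\frac{CZ}{QU}\le C\Big(\frac{bZ^2}U\Big)^{1/2}\Big(\frac1{sa_s}\Big)^{1/2}.$$
As $\sum1/(sa_s)<\infty$, the Cauchy–Schwarz and Markov inequalities show that (ii) fails at time $\nu$ with vanishing probability.

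### D.4 Identification of the limits

Work on $\{\nu=\infty\}$. By (D.2), $Q_s-Q_{s-1}\le Ca_s^2|\xi_s|^2/s$. Hence $Q_s=O(a_s^2)$ and $Q_s/Q_{s-1}\to1$. As $\alpha>\tfrac12$, it follows that $U_s\to\infty$, and so $\sum b/U=\infty$.

The Robbins–Siegmund theorem applied to (D.4) now gives $Z_s\to0$. Thus
$$U_s|x_s|^2\to0,\qquad\|\theta_s\|^2\sim\rho_s^2\sim Q_s/E_\infty .$$

The strong law and summation by parts give $W_s/U_s\to E_\infty\bar I(0)$. The off-diagonal block $B_s$ of $H_s$ satisfies $|B_s-B_j|^2\le(E_s-E_j)\operatorname{tr}W_s$, so $B_s=o(\sqrt{U_s})$. Conjugating $H_s$ by $\operatorname{diag}(U_s^{-1/2}I,1)$ therefore gives a matrix that tends to $E_\infty\operatorname{diag}(\bar I(0),1)$. Consequently
$$J_sH_s^{-1}J_s^*=\frac{\bar I(0)^{-1}+o(1)}{Q_sU_s},\qquad Q_s^2-Q_{s-1}^2=(2+o(1))\,\frac{a_s^2\,\xi_s^\top\bar I(0)^{-1}\xi_s}{U_s}.\tag{D.5}$$
The quadratic forms in $\xi_s$ have Cesàro limit $t_*=\operatorname{tr}(\bar I(0)^{-1}\Sigma(0))$.

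Let $\underline c$ and $\bar c<\infty$ be the lower and upper limits of $Q_s/a_s^2$. We first show that $\underline c>0$. Put $\mu_s=\min_{1\le k\le s}Q_k/a_k^2$. Then $U_k\le Ck/(\mu_sa_k^2)$ for $k\le s$, and (D.3) gives $Q_s^2\ge c\mu_sa_s^4$ for large $s$. At any large time where a new minimum is attained, this reads $\mu_s\ge c$. Hence $\underline c>0$.

By the definition of $U_s$,
$$\frac{1-o(1)}{\bar c}\le\frac{(2\alpha-1)a_s^2U_s}{s}\le\frac{1+o(1)}{\underline c}.$$
Insert these bounds into (D.5) and use $\sum_{k\le s}a_k^4/k\sim a_s^4/(4-4\alpha)$. We obtain
$$\bar c^{\,2}\le c_*\bar c,\qquad\underline c^{\,2}\ge c_*\underline c,\qquad\text{where } c_*=\frac{(2\alpha-1)t_*}{2-2\alpha}.$$
Thus $Q_s/a_s^2\to c_*$ and $Q_sU_s/s\to1/(2\alpha-1)$. Both limits in the theorem follow. ∎

## E Proof of Theorem 4.6

Here $x=u+y^2/2$ and $\mathcal L=x^2/2$. We have $\phi_s=\psi_s(1,y_{s-1})$ and $g_s=\xi_s(1,y_{s-1})$, with $\xi_s=x_{s-1}+\varepsilon_s$. The variables $\psi_s\sim\mathcal N(0,1)$ and $\varepsilon_s\sim\mathcal N(0,\varsigma^2)$ are all independent, where $\varsigma^2=1/B$.

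Fix $K$ and work on the event $\{\sup_s|x_s|\le K\}$. We show that on this event the false information must outgrow $a_s$, and that it is then bounded. The event is therefore null.

### E.1 Reduction to scalar recursions

Let $W_s=(H_s)_{11}=\epsilon+\sum_{k\le s}\psi_k^2$, so that $W_s\sim s$. Define
$$S_s=\frac{\det H_s}{W_s},\qquad\Omega_s=W_sy_s-(H_s)_{12},\qquad t_s=\frac{a_s}{W_s},\qquad\kappa_s=\frac{a_s}{S_s},$$
$$w_s=\frac{\Omega_s}{W_s},\qquad\bar w_s=\frac{\Omega_{s-1}}{W_s},\qquad z_s=\kappa_s|\bar w_s| .$$
The Schur complement $S_s$ measures the false information.

The score update at step $s$ does not change the vector $H(-y_{s-1},1)^\top$. The first component of this vector is $-\Omega_{s-1}$, and its inner product with $(-y_{s-1},1)$ is $S+\Omega_{s-1}^2/W$. Inverting $H_s$ gives $y_s-y_{s-1}=-\kappa_s\bar w_s\xi_s$. We obtain
$$S_s=S_{s-1}+\Omega_{s-1}^2\Big(\frac1{W_{s-1}}-\frac1{W_s}\Big),\qquad\Omega_s=(1-\kappa_s\xi_s)\,\Omega_{s-1},\tag{E.1}$$
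$$x_s-x_{s-1}=-(t_s+\kappa_s\bar w_s^2)\xi_s+\tfrac12z_s^2\xi_s^2=-t_s\xi_s+\tfrac12(w_s^2-\bar w_s^2).\tag{E.2}$$
Since $\Omega_0=\epsilon y_0\ne0$, almost surely no $\Omega_s$ vanishes.

Finally, put $p_s=x_s-w_s^2/2$. By (E.1) and (E.2),
$$W_sp_s-W_{s-1}p_{s-1}=\psi_s^2x_{s-1}-a_s\xi_s+\tfrac12(S_s-S_{s-1}).\tag{E.3}$$

### E.2 Claim: $p_s\le\sqrt{\tau_s}\log s$ for large $s$

By (E.2),
$$p_s=(1-t_s)p_{s-1}-t_s\varepsilon_s+\tfrac12w_{s-1}^2\big(1-W_{s-1}^2/W_s^2-t_s\big).$$
The last bracket is at most $(2\psi_s^2-a_s)/W_s$, which is eventually negative.

Let $\tilde p_s=(1-t_s)\tilde p_{s-1}-t_s\varepsilon_s$ with $\tilde p_0=0$. Since $t_s\sim\tau_s$, the positive part of $p_s-\tilde p_s$ decays faster than any power of $s$. Given the sequence $(\psi_k)$, the variable $\tilde p_s$ is centred Gaussian with variance $O(\tau_s)$. The Borel–Cantelli lemma proves the claim.

### E.3 Claim: $S_s\to\infty$ and $z_s\to0$

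Suppose $S_s$ is bounded. Then $\kappa_s\to\infty$. Write
$$\log|1-\kappa_s\xi_s|=\log\kappa_s+\log|\xi_s-1/\kappa_s| .$$
The last term has bounded conditional second moments once $\kappa_s\ge1$. By the strong law, $s^{-1}\log|\Omega_s|\to\infty$. Since $\psi_s^2\ge1$ infinitely often, (E.1) makes $S_s$ unbounded, a contradiction.

Next, fix $\delta>0$ and choose $L$ with $\delta^2L^2>4K$. If $z_s\ge\delta$ and $\xi_s\le-L$, then (E.2) gives $x_s>K$. The conditional probability of $\xi_s\le-L$ is bounded below. By the conditional Borel–Cantelli lemma, $z_s\ge\delta$ occurs only finitely often.

### E.4 Claim: $\kappa_s\to0$

Fix $\delta>0$ and let
$$\mathcal J=\{s:\ a_s\ge\delta\,2^{\lceil\log_2S_s\rceil}\}.$$
The event $\{s\in\mathcal J\}$ is $\mathcal G_s$-measurable. Since $a_s$ increases, a run of consecutive times in $\mathcal J$ can end only when $\lceil\log_2S_s\rceil$ increases. There are therefore $O(\log(2+S_l))$ runs up to time $l$.

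Along $\mathcal J$ we have $\kappa_s\ge\delta$, so $|\bar w_s|\le z_s/\delta\to0$. It follows that $w_{s-1}\to0$ along $\mathcal J$. By Claim E.2, the positive part of $x_{s-1}$ also tends to zero along $\mathcal J$.

We have $\bar w_{s+1}=(1-\kappa_s\xi_s)\bar w_s\,W_s/W_{s+1}$. For $s\in\mathcal J$ this gives
$$
\mathbb E[\bar w_{s+1}^2\mid\mathcal G_s]\ge\Big(1-\frac2{W_s}\Big)\Big(\bar w_s^2(1-2\kappa_sx_{s-1})+\varsigma^2z_s^2\Big)\ge\bar w_s^2+(\varsigma^2-o(1))z_s^2 .
$$
The conditional variance of $\bar w_{s+1}^2$ is $O(z_s^4)$.

By (E.2), $w_s^2$ is bounded along $\mathcal J$, and $\bar w_{s+1}^2\le w_s^2$. Hence the sum of $\bar w_{s+1}^2-\bar w_s^2$ over any part of a run is bounded above by a constant. The strong law then yields
$$\sum_{s\in\mathcal J,\ s\le l}z_s^2=O(\log(2+S_l)).$$
For $s\in\mathcal J$, the increment $S_{s+1}-S_s\le w_s^2\psi_{s+1}^2$ has conditional mean $O(z_s^2)$ and conditional variance $O(z_s^4)$. A second application of the strong law gives
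$$\sum_{s\in\mathcal J,\ s\le l}(S_{s+1}-S_s)=O(\log(2+S_l)).\tag{E.4}$$

Suppose $\kappa_s\ge4\delta$, and let $l$ be the last time with $S_l\le2S_s$. It is finite by Claim E.3. Every time in $[s,l]$ belongs to $\mathcal J$, and $S_{l+1}-S_s>S_s$. By (E.4), $S_s=O(\log(2+S_s))$. This is impossible for large $s$, which proves the claim.

### E.5 Claim: $\Omega_s$ is bounded

Put $\Lambda_s=\sum_{k\le s}\kappa_k^2$. Once $\kappa_s$ is small, the variable $\log|1-\kappa_s\xi_s|+\kappa_s\xi_s$ has conditional mean at most $-\varsigma^2\kappa_s^2/4$ and conditional variance $O(\kappa_s^4)$. This follows by Taylor expansion on $|\kappa_s\xi_s|\le\tfrac12$ and the Gaussian density bound elsewhere. By (E.1) and the strong law,
$$\log|\Omega_s|\le-\sum_{k\le s}\kappa_k\xi_k-\frac{\varsigma^2}5\Lambda_s+O(1).\tag{E.5}$$

It remains to bound the first sum. Choose $\beta$ with $1-\alpha/2<\beta<3/2-\alpha$, so that $\beta<1$. By Claim E.2, the quantity $Y_s=s^\beta-W_sp_s$ is eventually non-negative. Put
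$$e_s=\xi_s-\psi_s^2x_{s-1},\qquad\omega_s=\frac{\kappa_s}{a_s-1}=\frac{a_s}{(a_s-1)S_s}.$$
The $e_s$ are martingale differences for $(\mathcal F_s)$ with bounded conditional variance. The weights $\omega_s$ are eventually positive and non-increasing. By (E.3),
$$Y_s-Y_{s-1}\le s^{\beta-1}+(a_s-1)\xi_s+e_s,$$
and so, for large $s$,
$$-\kappa_s\xi_s\le\omega_s(Y_{s-1}-Y_s)+\omega_ss^{\beta-1}+\omega_se_s .$$

We sum the three terms in turn.

- The first sum is bounded above, by summation by parts, because $Y_s\ge0$ and $\omega_s$ is non-increasing.
- The second is $O(\sqrt{\Lambda_s})$ by the Cauchy–Schwarz inequality, because $s^{\beta-1}/a_s$ is square-summable.
- In the third, replacing $\omega_s$ by $\omega_{s-1}$ changes the sum by $O(1)$, because $e_s=O(\log s)$ and the monotone weights are $O(1/a_s)$. What remains is a martingale with predictable variation $O(1+\Lambda_s)$, so it is $o(\Lambda_s)+O(1)$.

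Thus $-\sum_{k\le s}\kappa_k\xi_k\le o(\Lambda_s)+O(1)$, and (E.5) shows that $\Omega_s$ is bounded.

Finally, (E.1) telescopes to $S_s\le\epsilon+\epsilon^{-1}\sup_k\Omega_k^2$. This contradicts Claim E.3. The event $\{\sup_s|x_s|\le K\}$ is therefore null for every $K$, and $\limsup_s\mathcal L(\theta_s)=\infty$ almost surely. ∎
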